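\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multicast Network Design Game on Series-Parallel Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multicast network design game with fair cost sharing on undirected graphs. Mamageishvili and Mihal\'ak proved that its price of stability on rings is $\frac43$. We prove that the price of stability is bounded by an absolute constant on all series-parallel graphs, that is, on all graphs of treewidth at most two, for any placement of the players. The best previous bound for these graphs was $O(\log\log n)$ for $n$ players. Our constant is large, and we show that $\frac43$ itself is valid on a simple graph only if the graph is a cactus. We then return to rings and prove the two conjectures of the same authors: the potential-optimum price of anarchy gets arbitrarily close to $2$, and the myopic sequential price of stability is at most $\frac43$. Both bounds are tight.
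\end{abstract}

\section{Introduction}

In a network design game, each of $n$ players buys a path between her two terminals in a graph with edge costs, and the cost of every edge is divided evenly among its buyers. In the \emph{multicast} game all paths end in a common target $t$.

The game has an exact potential function \cite{Rosenthal}, and therefore a pure Nash equilibrium. Its \emph{price of stability} compares the cheapest equilibrium with an optimum network. Anshelevich et al.\ \cite{Anshelevich} bounded it by the harmonic number $H_n$, which is tight for directed graphs. For undirected multicast games, Li \cite{Li} proved a bound of $O(\log n/\log\log n)$, and Mamageishvili \cite{Rerouting} recently improved it to $2\ln H_n+13$. Bil\`o et al.\ \cite{LowerBounds} gave a lower bound of $1.862$.

Constant bounds are known if the placement of the players is restricted. For broadcast games, where every vertex hosts a player, the work in \cite{Fiat,LeeLigett} led to the constant bound of Bil\`o, Flammini and Moscardelli \cite{Broadcast}. Freeman, Haney and Panigrahi \cite{QuasiBipartite} extended it to games in which no two non-terminals are adjacent. Such bounds cannot be obtained from a global minimizer of the potential: Kawase and Makino \cite{KawaseMakino} showed that it can cost $\Omega(\sqrt{\log\log n})$ times the optimum, already in broadcast games.

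One may instead restrict the topology and allow any placement of the players. This has been done for rings. Fanelli et al.\ \cite{Fanelli} obtained the tight bound $\frac32$ for arbitrary terminal pairs, and suggested the study of richer topologies. Mamageishvili and Mihal\'ak \cite{Ring} obtained the tight bound $\frac43$ for multicast games.

In this paper we pass from rings to series-parallel graphs. They include all outerplanar graphs, and so all rings with any number of non-crossing chords. We prove that multicast games on these graphs have a constant price of stability. To our knowledge, nothing better than the general bound of \cite{Rerouting} was known, even for outerplanar graphs. The improvement is asymptotic: our constant is $5\cdot10^6$, and we have not tried to optimize it. The equilibrium that we find minimizes the potential within a subgraph. This subgraph is large enough that no player wants to leave it, and small enough that the minimizer is cheap.

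We also close the two gaps that were left for rings in \cite{Ring}. The potential-optimum price of anarchy was placed between $1.99992$ and $2$, and we show that it is $2$. The myopic sequential price of stability was placed between $\frac43$ and $\frac{26}{19}$, and we show that it is $\frac43$.

\section{Preliminaries}

A \emph{multicast game} consists of a connected undirected graph $G$ with edge costs $c_e\ge0$, a \emph{target} $t$, and \emph{sources} $s_0,\dots,s_{n-1}\neq t$, not necessarily distinct. In a \emph{profile}, each player $i$ chooses an $s_i$-$t$ path. The \emph{load} $n_e$ is the number of players who use $e$. The \emph{price} of $e$ for a player is $c_e/(k+1)$, where $k$ is the number of other players who use $e$. A profile is a \emph{Nash equilibrium} if every player uses a path of minimum price. The cost of a profile is the total cost of the used edges, and $\OPT$ is the minimum cost of a profile. We write $c(X)$ for the cost of a subgraph or a walk $X$.

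The \emph{price of stability} is the minimum cost of a Nash equilibrium divided by $\OPT$. A \emph{potential optimum} is a profile that minimizes $\Phi=\sum_e c_eH_{n_e}$, where $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$. Every potential optimum is a Nash equilibrium. The \emph{potential-optimum price of anarchy} is the maximum cost of a potential optimum divided by $\OPT$. If the players arrive one at a time, and each takes a path of minimum price given the earlier players only, we obtain a \emph{myopic} profile. The \emph{myopic sequential price of stability} is the minimum cost of a myopic profile, over all orders and all ways of breaking ties, divided by $\OPT$.

We often use that $H_{a+b}\le H_a+H_b$ and that $H_k/k$ is non-increasing. The next fact is well known.

\begin{lemma}\label{lem:tree}
If all costs are positive, the paths of a Nash equilibrium form a tree.
\end{lemma}

\begin{proof}
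Let two players visit a common vertex and continue from it along $Q$ and $Q'$. The first does not gain by continuing along $Q'$, so $\sum_{e\in Q\setminus Q'}c_e/n_e\le\sum_{e\in Q'\setminus Q}c_e/(n_e+1)$. Adding the symmetric inequality gives $Q=Q'$.
\end{proof}

A graph is \emph{series-parallel} if it has no $K_4$ minor, or equivalently, if its treewidth is at most two. A \emph{two-pole network} is a single edge, whose ends are its poles, or a composition of two smaller two-pole networks, called its \emph{parts}. A \emph{series} composition identifies the second pole of one part with the first pole of the other, and keeps the two remaining poles. A \emph{parallel} composition identifies the two first poles and the two second poles. Every $2$-connected series-parallel graph is a two-pole network, and the ends of any edge can be taken as its poles \cite{Duffin,Eppstein}. A \emph{cactus} is a connected graph whose blocks are edges and cycles.

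For rings we use the notation of \cite{Ring}. After inserting edges of cost zero and suppressing vertices without players, every vertex except $t$ hosts exactly one player. The edges $0,\dots,n$, listed around the ring from $t$, have costs $a_0,\dots,a_n$. Player $i$ goes \emph{left} along the edges $i,\dots,0$, or \emph{right} along the edges $i+1,\dots,n$.

\paragraph{Note on related techniques.}
The prefix moves in Lemma~\ref{lem:nash} come from the homogenization step of \cite{Broadcast}; see also \cite{QuasiBipartite}. Comparing a potential optimum with random reroutings of groups that do not increase the expected loads, as in Lemma~\ref{lem:reroute}(ii), is the method of \cite{Rerouting}. We also use heavy and light children in the sense of \cite{SleatorTarjan}, and a face-length argument of the kind used for planar spanners \cite{Spanners}.

\section{Price of Stability for Multicast on Series-Parallel Graphs}

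We first determine how far the bound for rings extends without any change. The example is a small fan, the shape behind the lower bound of \cite{Fiat}.

\begin{proposition}
All multicast games on a connected simple graph $G$ have price of stability at most $\frac43$ if and only if $G$ is a cactus.
\end{proposition}

\begin{proof}
Each player crosses a fixed sequence of blocks, entering each at a fixed vertex and leaving it at its vertex nearest to $t$. So the game splits into independent multicast games on the blocks, and for a cactus the bound $\frac43$ for rings \cite{Ring} applies to each of them.

Any other $G$ contains a subdivision of the graph with edges $tx,ty,tz,xy,yz$. Give the five corresponding paths the costs $8,9,8,5+\varepsilon,5+\varepsilon$, make all other edges prohibitively expensive, and put one player on each of $x,y,z$. An equilibrium is a tree. If $x$ were connected through $y$, she would pay at least $5+\varepsilon+3>8$. So $x$ goes directly to $t$, and so does $z$. Then $y$ goes directly as well, since $9<5+\varepsilon+4$. The price of stability is $25/(18+2\varepsilon)$, which exceeds $\frac43$ for small $\varepsilon>0$.
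\end{proof}

Our main result is that a larger constant suffices for the whole series-parallel class.

\begin{theorem}\label{thm:main}
Every multicast game on a series-parallel graph has price of stability at most $5\cdot10^6$.
\end{theorem}

The proof uses six lemmas, of which the first four hold in every graph. We may assume that all costs are positive. Indeed, add $\varepsilon$ to every cost and let $\varepsilon\to0$ along a sequence for which the theorem gives the same profile. The equilibrium conditions and the bound on the cost hold in the limit.

\subsection{An equilibrium inside a subgraph}

Fix an optimum network $O$. It is a tree rooted at $t$, and its leaves are sources. Subdivide every edge outside $O$ once, splitting its cost. This changes neither the game nor the absence of a $K_4$ minor. Now no edge outside $O$ has both ends on $O$.

A vertex of $O$ is \emph{key} if it is $t$, a source, or has degree at least three in $O$. The key vertices cut $O$ into paths, called \emph{segments}. To each key vertex $z\ne t$ we assign a path $\Lambda_z$ in $O$ from $z$ to a source, and a player $i(z)$ of that source. If $z$ is a source, $\Lambda_z$ has no edges. Otherwise, with the children of every vertex ordered, $\Lambda_z$ goes to the second child of $z$ and then follows first children to a leaf. These paths are edge-disjoint, and the players $i(z)$ of the non-leaf vertices $z$ are distinct.

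For a segment $\sigma$ with lower end $z$, let $\omega_\sigma=c(\sigma)+c(\Lambda_z)$. The first and the last edge of $\sigma$ get the \emph{mass} $\mu_e=\omega_\sigma^2$, and its other edges get mass $0$. Since $\sum_\sigma\omega_\sigma\le2\OPT$,
\begin{equation}\label{eq:mass}
\sum_{e\in O}\sqrt{\mu_e}\le4\OPT .
\end{equation}
Whenever the path in $O$ between two vertices has total mass $\mu>0$, we join them by a virtual edge of length $11\sqrt\mu$, called a \emph{link}. Players cannot use links.

We grow a subgraph $F$ of $G$, starting with $F=O$. An \emph{ear} is a path of $G$ that has two distinct ends in $F$, and no edge or inner vertex in $F$. While some ear costs less than the distance between its ends in $F$ together with the links, we add such an ear to $F$.

From now on, $F$ is the final subgraph and $d$ is the distance in $F$, without links. Let $p$ be a potential optimum of the game restricted to $F$. By Lemma~\ref{lem:tree} its paths form a tree $T$. The loads $n_e$ refer to $p$, and $T_v$ is the path from $v$ to $t$ in $T$.

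A player is \emph{rerouted from $u$ to $v$} if she follows her path up to its vertex $u$, takes a connecting walk in $F$ to the vertex $v$ of $T$, and continues along $T_v$. A \emph{rerouting} does this for a set of players, each with her own $u$ and $v$. The connecting walks are concatenated from a list of walks $X_1,X_2,\dots$, and if $k_j$ players use $X_j$, we put $\Gamma=\sum_jc(X_j)H_{k_j}$. For $e\in T$ let
\[
m_e=n_e+\sum_{\text{rerouted players}}\bigl([e\in T_v]-[e\in T_u]\bigr)\ \ge 0 .
\]

\begin{lemma}\label{lem:reroute}
Reroutings have the following properties.
\begin{enumerate}
\item[(i)] If $m_e\le n_e$ for all $e\in T$, then $\sum_{e:\,m_e=0}c_eH_{n_e}\le\Gamma$.
\item[(ii)] If the rerouting is random and $\E m_e=n_e$ for all $e\in T$, then $\sum_ec_eH_{n_e}\Pr[m_e=0]\le2\,\E\Gamma$.
\item[(iii)] Fix any player, and let $\varphi(v)$ be her price of $T_v$ in $p$. Then the sum of $\varphi(u)-\varphi(v)$ over the rerouted players is at most $\Gamma$.
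\end{enumerate}
\end{lemma}

\begin{proof}
Shorten the new walks to paths. By subadditivity, the resulting profile has potential at most $\sum_{e\in T}c_eH_{m_e}+\Gamma$. Since $p$ is a potential optimum in $F$,
\[
\sum_{e\in T}c_e(H_{n_e}-H_{m_e})\le\Gamma ,
\]
which gives (i). By concavity, $H_k-H_m\ge\theta(k-m)$ for $k\ge1$, $m\ge0$ and $\frac1{k+1}\le\theta\le\frac1k$. This gives (iii). Finally, $H_k\ge\frac{2k}{k+1}$ implies $H_k-H_m\ge\frac{k-m}{k+1}+\frac12H_k\,[m=0]$, and taking expectations gives (ii).
\end{proof}

\begin{lemma}\label{lem:nash}
The profile $p$ is a Nash equilibrium of the game on $G$.
\end{lemma}

\begin{proof}
Fix a player $i$ and let $\varphi$ be as in Lemma~\ref{lem:reroute}(iii). Rerouting one player shows that $\varphi(u)-\varphi(v)\le d(u,v)$ for all vertices $u,v$ of $T$. Hence $\varphi(x)=\min_{v\in V(T)}(d(x,v)+\varphi(v))$ extends $\varphi$ to $F$, and the extension is $1$-Lipschitz for $d$. We show that it is also $1$-Lipschitz along the links.

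Take distinct players with sources $y_1,\dots,y_m$, and let $\ell_k=d(y_k,y_{k+1})$. Put $f_j=\varphi(y_1)-\varphi(y_j)$ and $g_j=\sum_{k<j}\ell_kH_k/k$. Reroute the first $j$ players from their sources to $y_{j+1}$, along shortest paths between consecutive sources. Lemma~\ref{lem:reroute}(iii) gives
\[
\sum_{k=1}^j(f_{j+1}-f_k)\le\sum_{k=1}^j\ell_kH_k=\sum_{k=1}^j(g_{j+1}-g_k).
\]
By induction $f_j\le g_j$ for all $j$, and in particular
\begin{equation}\label{eq:chain}
\varphi(y_1)-\varphi(y_m)\le\sum_{k=1}^{m-1}\ell_k\frac{H_k}{k}.
\end{equation}

Now let the $u$-$v$ path in $O$ have mass $\mu>0$. Every segment that shares an edge with this path has its first or last edge on it, since otherwise the path would lie inside the segment and have mass $0$. So the values $\omega_\sigma^2$ of these segments sum to at most $\mu$. Let $z_1,\dots,z_m$ be the inner key vertices of the path, in order, leaving out the vertex of the path nearest to $t$. They are not leaves, and they are the lower ends of distinct such segments. Thus $\sum_kc(\Lambda_{z_k})^2\le\mu$. They cut the path into subpaths, each made of portions of at most two segments, so the squared costs of these subpaths sum to at most $2\mu$.

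Put $y_0=u$, $y_k=s_{i(z_k)}$, $y_{m+1}=v$, and $\ell_k=d(y_k,y_{k+1})$ for $0\le k\le m$. By the triangle inequality, $\|\ell\|_2\le(2+\sqrt2)\sqrt\mu$. Hardy's inequality \cite{Hardy} gives $\sum_k(H_k/k)^2\le4\sum_kk^{-2}<7$. Use the Lipschitz property for the first and the last step, \eqref{eq:chain} in between, and then the Cauchy--Schwarz inequality. We get
\[
\varphi(u)-\varphi(v)\le\sqrt{2+7}\,\|\ell\|_2\le11\sqrt\mu .
\]

Any $s_i$-$t$ path in $G$ splits into edges of $T$, other edges of $F$, and ears. Along an edge of $T$, $\varphi$ changes by exactly its price. Along another edge of $F$, it changes by at most its cost, which is its price. The same holds along an ear, because the ear costs at least the distance between its ends in $F$ with the links. So the path has price at least $\varphi(s_i)-\varphi(t)$, which is what $i$ pays in $p$.
\end{proof}

\subsection{Local bounds on the cost of the equilibrium}

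A subpath of some $T_v$ is \emph{unbranched} if all its edges have the same users. An unbranched path is a shortest path of $F$: reroute its users from its first vertex to its last one and apply Lemma~\ref{lem:reroute}(i).

\begin{lemma}\label{lem:pair}
Let $Q,Q'$ be edge-disjoint unbranched paths, each with at least one edge. Suppose that the ends of $Q$ are matched with the ends of $Q'$ so that the two distances sum to at most $\Delta$. Then $c(Q)+c(Q')\le9\Delta$.
\end{lemma}

\begin{proof}
Let $Q$ be the path with the smaller load $k$. If the two paths have the same users, let $Q$ be the one that they traverse first. Let $u$ be the first vertex of $Q$, and let $v$ be the end of $Q'$ matched with it. By this choice $T_v$ contains no edge of $Q$. With probability $\frac12$ reroute the users of $Q$ from $u$ to $v$, and otherwise reroute $k$ users of $Q'$ from $v$ to $u$, in both cases along a shortest path. Lemma~\ref{lem:reroute}(ii) gives $\frac12c(Q)H_k\le2\Delta H_k$, so $c(Q)\le4\Delta$. As $Q'$ is a shortest path, $c(Q')\le c(Q)+\Delta$.
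\end{proof}

We next consider parts of $T$ in which paths merge. A \emph{funnel} is a rooted tree $K$ whose nodes have at most two children, with the following data. Each node $x$ has a \emph{position} $\bar x\in V(T)$ and a non-empty set $N_x$ of players who visit $\bar x$. The set of a non-leaf node is the disjoint union of the sets of its children. If $x$ has a parent $x^+$, then the position of $x^+$ lies on $T_{\bar x}$, and every edge of the subpath $Q_x$ between the two positions is used by exactly the players of $N_x$. The path $Q_x$ may have no edges. These paths are edge-disjoint, and we put $c(K)=\sum_xc(Q_x)$.

An \emph{anchoring} gives each node $x$ an \emph{anchor} $\alpha(x)\in V(F)$. We require $\alpha(x)=\bar x$ at the leaves, and also at the root if it has exactly one child. The \emph{length} of the anchoring is $r=\sum_xr_x$, where $r_x=d(\alpha(x),\alpha(x^+))$. The next lemma bounds $c(K)$ by a multiple of $r$. In other words, moving the branching points of a funnel saves at most a constant factor.

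Write $n_x=|N_x|$, $h_x=H_{n_x}$ and $\delta_x=d(\alpha(x),\bar x)$. For a non-root node $y$, with $x$ ranging over $y$ and its descendants, let
\[
P_y=\sum_xc(Q_x)h_x,\qquad R_y=\sum_xr_xh_x,\qquad
\tau_y=\sum_xc(Q_x)\frac{n_x}{n_y},\qquad\rho_y=\sum_xr_x\frac{n_x}{n_y}.
\]
A \emph{random leaf of $y$} is the leaf of a uniformly random player of $N_y$. The expected length of the way from it to $y^+$ is $\tau_y$ along $T$, and $\rho_y$ along the anchors. Together with the monotonicity of $H_k/k$, this gives
\begin{equation}\label{eq:basic}
h_y\tau_y\le P_y,\qquad h_y\rho_y\le R_y,\qquad\delta_{y^+}\le\tau_y+\rho_y .
\end{equation}

\begin{lemma}\label{lem:funnel}
If a funnel $K$ has an anchoring of length $r$, then $c(K)\le700\,r$.
\end{lemma}

\begin{proof}
Suppress all non-root nodes with one child. This keeps $c(K)$ and does not increase $r$. In every pair of siblings call one with the smaller set \emph{light}. For a light node $y$, let $y^*$ be its nearest light proper ancestor, so that $n_{y^*}\ge2n_y$. Put $w_y=1/h_y-1/h_{y^*}$, where the second term is dropped if $y^*$ does not exist. All sums over $y$ below range over the light nodes.

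Consider the light nodes on the way from a node $x$ to the root, including $x$, and let $x^\circ$ be the first one, if there is any. Their weights $w_y$ sum to $1/h_{x^\circ}$. Their ratios $n_x/n_y$ sum to at most $2n_x/n_{x^\circ}\le2h_x/h_{x^\circ}\le2$. Comparing coefficients, we obtain
\begin{equation}\label{eq:weights}
\sum_yw_yR_y\le r,\qquad\sum_y\rho_y\le2r,\qquad\sum_y\tau_y\le2\sum_yw_yP_y .
\end{equation}
Each $Q_x$ is a shortest path, so $c(Q_x)\le r_x+\delta_x+\delta_{x^+}$. Only nodes with two children can have $\delta_x>0$. Hence, by \eqref{eq:basic} and \eqref{eq:weights},
\begin{equation}\label{eq:goal}
c(K)\le r+3\sum_y(\tau_y+\rho_y)\le7r+6\sum_yw_yP_y .
\end{equation}

Fix a light node $y$ with sibling $y'$. We bound $w_yP_y$ by two random reroutings, both of which satisfy $\E m_e=n_e$.

In the first one, with probability $\frac12$ all players of $N_y$ are rerouted from their leaves to $\bar y'$. They travel along the anchors to $\alpha(y^+)$, and then along a shortest path. Otherwise, $n_y$ players of $N_{y'}$ are rerouted in the opposite direction, from $\bar y'$ to one common random leaf of $y$. In both cases the expected value of $\Gamma$ is at most $R_y+h_y(r_{y'}+\delta_{y'})$. In the first case $m_e=0$ on all edges counted in $P_y$, since the players of $N_{y'}$ do not use them. Lemma~\ref{lem:reroute}(ii) gives
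\begin{equation}\label{eq:first}
P_y\le4R_y+4h_y(r_{y'}+\delta_{y'}).
\end{equation}

For the second one, suppose that $y'$ is not a leaf, and let $z$ be its light child. Note that $y$ and $z$ have the same light proper ancestors. Write $\{y,z\}=\{a,b\}$ with $n_a\le n_b$. With probability $n_b/(n_a+n_b)$, reroute all players of $N_a$ from their leaves, along the anchors, to one common random leaf of $b$. Otherwise do the same with $a$ and $b$ exchanged. Lemma~\ref{lem:reroute}(ii) gives
\[
n_bP_a\le2n_b\bigl(R_a+h_a(r_{y'}+\rho_b)\bigr)+2n_a\bigl(R_b+h_b(r_{y'}+\rho_a)\bigr).
\]
We claim that $n_aw_a\le3n_bw_b$. If $y^*$ does not exist, this follows from $n_a/h_a\le n_b/h_b$. Otherwise let $\xi=h_b-h_a\le\ln(n_b/n_a)$. Since $n_{y^*}\ge2n_b$, we have $h_{y^*}-h_b\ge\frac12$, and so
\[
\frac{n_aw_a}{n_bw_b}=\frac{n_a}{n_b}\cdot\frac{h_b}{h_a}\cdot\frac{h_{y^*}-h_a}{h_{y^*}-h_b}\le e^{-\xi}(1+\xi)(1+2\xi)\le3 .
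\]
Using also $n_ah_b\le n_bh_a$ and $w_ah_a\le1$, we conclude that
\begin{equation}\label{eq:second}
w_aP_a\le M_y:=6w_yR_y+6w_zR_z+4r_{y'}+2\rho_y+2\rho_z .
\end{equation}

We now show that
\[
w_yP_y\le4w_yR_y+4r_{y'}+4\rho_z+4M_y ,
\]
where the last two terms are dropped if $y'$ is a leaf. If $y'$ is a leaf, this follows from \eqref{eq:first}. If $a=y$, it follows from \eqref{eq:second}. If $a=z$, substitute $\delta_{y'}\le\tau_z+\rho_z$ into \eqref{eq:first} and use $w_yh_y\tau_z\le w_zh_z\tau_z\le w_zP_z\le M_y$.

The maps $y\mapsto y'$ and $y\mapsto z$ are injective. So \eqref{eq:weights} gives $\sum_yM_y\le24r$, and then $\sum_yw_yP_y\le112r$. By \eqref{eq:goal}, $c(K)\le679r$.
\end{proof}

\subsection{Summing the bounds in a series-parallel graph}

Let $G$ be series-parallel. Every ear closes a cycle with earlier edges, so every block of $F$ contains an edge of $O$. As $O$ is connected, all cut vertices of $F$ lie on $O$, and $O$ meets each block in a tree. Write each block as a two-pole network whose poles are the ends of an edge of $O$. The networks that occur in these decompositions are called \emph{pieces}. Every vertex of $O$ in a piece is joined to one of its poles by edges of $O$ inside the piece.

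A piece is \emph{tied} if it contains a path of $O$ between its poles, which we call \emph{its path}. A \emph{cell} is a tied piece that is a single edge (a \emph{trivial} cell) or a parallel composition. Each block is a cell. Both parts of a tied series composition are tied, so every tied piece is a chain of cells in series. In a non-trivial cell $W$ exactly one part is tied, because $O$ has no cycle. The cells in the chain of this part are the \emph{children} of $W$. Their paths partition the path of $W$. Under this relation the cells form a forest whose leaves are the edges of $O$.

Let $\tilde d$ be the distance in $O$ together with the links. We write $d(W)$ and $\tilde d(W)$ for the distances between the poles of $W$. A cell is \emph{massless} if its path has mass $0$. For each massless cell that has no massless parent, put on the first and the last edge of its path a new mass, equal to the squared cost of that path. Let $\nu_e$ be the resulting masses, and let $\nu(W)$ be their sum over the path of $W$. The paths just treated are edge-disjoint, so \eqref{eq:mass} gives
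\begin{equation}\label{eq:nu}
\sum_{e\in O}\sqrt{\nu_e}\le6\OPT .
\end{equation}

In each non-trivial cell choose a child with the largest $\nu$, and call it \emph{heavy}. All cells that are not heavy, including the roots of the forest, are \emph{principal}. Following heavy children from a principal cell $W$ leads to an edge $e_W$ of $O$, and these edges are distinct.

The \emph{unit} $U$ of a non-trivial principal cell $W$ is obtained from $W$ by replacing each maximal principal cell properly contained in $W$ with a single edge. These edges and $e_W$ are the \emph{base edges} of $U$. They form a tree on the vertices of $U$ that lie on $O$. The other edges of $U$ are its \emph{ear edges}. Every edge of $F$ outside $O$ is an ear edge of exactly one unit, and all edges of $F$ at a vertex outside $O$ belong to the same unit. For a piece $X$ of $U$, let $b(X)$ and $\tilde b(X)$ be the sums of $d(u,v)$ and of $\tilde d(u,v)$ over the base edges $uv$ of $X$.

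\begin{lemma}\label{lem:base}
The sum of $b(U)$ over all units is at most $268\,\OPT$.
\end{lemma}

\begin{proof}
We first show that $\tilde d(W)\le11\sqrt{\nu(W)}$ for every non-trivial cell $W$. If $W$ is not massless, use the link between its poles. Let $W$ be massless, so that no vertex of its path is key. Then $W$ contains an edge of $O$ outside its path. Otherwise the first ear added inside $W$ would join two vertices of the path and cost less than the subpath between them, and exchanging the two would improve $O$. Since all vertices of the path have degree two in $O$, some pole of $W$ has both its edges of $O$ in $W$. This pole is not an inner vertex of the path of any ancestor of $W$. So it is a pole of the highest massless ancestor $W_0$ of $W$, possibly $W$ itself. The path of $W$ therefore contains the first or the last edge of the path of $W_0$, and its cost is at most $\sqrt{\nu(W)}$.

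If the children of a cell have masses $x_1\ge x_2\ge\cdots$, then $\sqrt{x_1+x_2+\cdots}\le\sqrt{x_1}+\frac12\sum_{j\ge2}\sqrt{x_j}$. Let $S$ be the sum of $\sqrt{\nu(W)}$ over all principal cells. Applying the inequality along the heavy children from each principal $W$ to $e_W$ gives $S\le\sum_e\sqrt{\nu_e}+S/2$. By \eqref{eq:nu}, $S\le12\OPT$. Each edge of $O$ and each non-trivial principal cell gives at most one base edge in total. Hence
\begin{equation}\label{eq:sums}
\sum_U\tilde b(U)\le\OPT+11S\le133\,\OPT,\qquad\sum_Ub(U)\le\OPT+\sum_Wd(W),
\end{equation}
where $W$ ranges over the non-trivial principal cells.

Let $U$ be the unit of $W$. It is a parallel composition, so it can be drawn in the plane with its outer face bounded by a cycle through both poles. Measure base edges by $\tilde d$ and ear edges by their cost. Build the drawing from the tree of base edges, adding the ears in the order in which they entered $F$. At the start, the boundary walk of the outer face has length $2\tilde b(U)$. An ear drawn in an inner face does not change this walk. An ear drawn in the outer face replaces a subwalk between its ends, and by the rule for adding ears it is shorter than that subwalk. So the ear edges of the final outer cycle cost at most $2\tilde b(U)$.

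This cycle consists of two paths between the poles. Replacing its base edges by shortest paths of $F$ shows that $2d(W)\le b(U)+2\tilde b(U)$. With \eqref{eq:sums} we get $\sum_Ub(U)\le134\,\OPT+\frac12\sum_Ub(U)$, as required.
\end{proof}

\begin{lemma}\label{lem:unit}
The ear edges of a unit $U$ that belong to $T$ cost at most $15000\,b(U)$ in total.
\end{lemma}

\begin{proof}
Let $U$ be the unit of $W$. We split $U$ into atoms, bound the cost in each atom apart from one path, and then compare these paths with each other.

\emph{Atoms.} Suppose that a piece of $U$ is a series composition at a vertex of $O$. We claim that one of its parts is a path of base edges. At least one part is tied. If the piece contains $e_W$, then the path of $W$ passes through it, and both parts are tied. So in either case some part is tied and avoids $e_W$. This part is a chain of principal cells, which proves the claim.

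An \emph{atom} is a piece of $U$ that has both poles on $O$ and is a series composition at a vertex outside $O$. By the claim, $U$ is built from atoms and base edges by parallel compositions, and by series compositions with paths of base edges. Therefore the atoms can be listed as $A_1,A_2,\dots$, with poles $(u_j,v_j)$, so that
\begin{equation}\label{eq:order}
\sum_j\bigl(d(u_j,u_{j+1})+d(v_j,v_{j+1})\bigr)\le2b(U).
\end{equation}
To see this, traverse this construction depth-first and follow the current pair of poles. At a parallel composition the pair does not move. At a series composition one pole moves along the path of base edges, and later moves back.

\emph{The tree of an atom.} A \emph{half} is a piece of $U$ with one pole $u$ on $O$ and one pole $v$ outside $O$. To each half we attach a rooted tree whose nodes have a position and an anchor in $V(F)$. Its root has position $v$ and anchor $u$. There are four cases.
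\begin{itemize}
\item The half is a single ear edge. The root has one child, a leaf with position and anchor $u$. The tree edge \emph{represents} the ear edge.
\item It is a parallel composition of two halves. Their roots are the children of the root.
\item It is a series composition of a path of base edges and a half. The root of that half is the only child of the root.
\item It is a series composition of a half and a piece with both poles outside $O$. The root of that half is the only child of the root. The new tree edge \emph{represents} the other piece, which has no vertex on $O$.
\end{itemize}
An atom $A$ consists of two halves. Join the roots of their trees by a \emph{middle edge}, and call the result $Y$. It is a tree of maximum degree at most three. The distances between the anchors of adjacent nodes, over all edges but the middle one, sum to at most $b(A)$. If we contract the edges of $Y$ that represent nothing, and replace the others by what they represent, we recover the ear edges of $A$, with every end on $O$ made into a separate leaf.

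A \emph{passage} is a subpath of a player's path that consists of ear edges of $A$ and meets $O$ exactly in its two ends. The passages cover the ear edges of $A$ in $T$. Each corresponds to a directed path between two leaves of $Y$, and we call its last leaf its \emph{exit}. Two such paths that share a node share an inner node of $Y$. Both passages then visit its position and continue together, so they have the same exit. Thus the paths with a given exit form a funnel rooted at that exit, where $N_x$ is the set of players whose passage runs through $x$. These funnels are disjoint in $Y$, and they inherit anchorings from $Y$.

\emph{The cost in an atom.} At most one of the funnels contains the middle edge. In that funnel, let $x$ be the nearest node before the middle edge that is a leaf or has two children. Let $z$ be the nearest node after it that is the exit or has two children. The path of $T$ from $\bar x$ to $\bar z$ is unbranched. We call it the \emph{crossing} of $A$.

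The subtree rooted at $x$ is an anchored funnel that avoids the middle edge. By Lemma~\ref{lem:funnel} it costs at most $700\,b(A)$. Going through one of its leaves shows that $\bar x$ is within distance $701\,b(A)$ of the pole of $A$ in the half of $x$.

If $z$ is the exit, then $\delta_z=0$. Otherwise let $y$ be the child of $z$ that does not lead to $x$. Reroute the players of $N_y$ from their leaves, along the anchors, to the exit. These routes avoid the middle edge, so $\Gamma\le h_yb(A)$. The exit lies further along the path of each of these players, so Lemma~\ref{lem:reroute}(i) gives $P_y\le h_yb(A)$. By \eqref{eq:basic}, $\delta_z\le\tau_y+\rho_y\le2b(A)$. Now replace the branch of $z$ that contains $x$ by a single leaf, with the same players and with position and anchor $\bar z$. The result is an anchored funnel that avoids the middle edge, and the new leaf adds at most $2b(A)$ to the length of its anchoring. In both cases $\bar z$ is within distance $3b(A)$ of the other pole of $A$.

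Apart from the crossing, the ear edges of $A$ in $T$ are now covered by funnels whose anchorings have total length at most $3b(A)$. By Lemma~\ref{lem:funnel} they cost at most $2100\,b(A)$. The distances from the ends of the crossing to their respective poles sum to at most $704\,b(A)$.

\emph{The crossings.} Consider the crossings with at least one edge. If there is only one, it is a shortest path and costs at most $705\,b(U)$. Otherwise apply Lemma~\ref{lem:pair} to every two that are consecutive in our list, say in $A_j$ and $A_k$, with
\[
\Delta=704\bigl(b(A_j)+b(A_k)\bigr)+d(u_j,u_k)+d(v_j,v_k).
\]
The atoms are edge-disjoint, so by \eqref{eq:order} these values sum to at most $1410\,b(U)$. The total cost is therefore at most $(2100+9\cdot1410)\,b(U)\le15000\,b(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:nash}, $p$ is a Nash equilibrium on $G$. Every edge of $T$ lies in $O$ or is an ear edge of a unit. Lemmas~\ref{lem:base} and~\ref{lem:unit} give $c(T)\le(1+15000\cdot268)\,\OPT\le5\cdot10^6\,\OPT$.
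\end{proof}

\section{Potential-Optimum Price of Anarchy on Rings}

It is shown in \cite{Ring} that the potential-optimum price of anarchy on rings is at most $2$, and it is conjectured there that this is tight. The conjecture has a short proof, because we need not find out which edge a potential optimum omits.

\begin{theorem}
For every $\varepsilon>0$ there is a multicast game on a ring in which every potential optimum costs at least $(2-\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
Fix an integer $l\ge\max\{2,2/\varepsilon\}$ and let $n>l$. Put $a_0=\dots=a_{l-1}=\frac1l$ and $a_n=1-\frac1l$, and let all other edges have cost $0$. Then $\OPT=1$. The only profile that avoids edge $n$ sends everybody left, and its potential is at least $H_{n-l}$. Sending everybody right gives potential at most $H_l+(1-\frac1l)H_n$, which is smaller when $n$ is large. So every potential optimum uses edge $n$. It omits at most one other edge, and hence costs at least $2-\frac2l$.
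\end{proof}

\section{Myopic Sequential Price of Stability on Rings}

On the ring with costs $2,1+\varepsilon,2$, both players take their direct edge in either order. This gives the lower bound $\frac43$ noted in \cite{Ring}. The upper bound $\frac{26}{19}$ of that paper comes from one order, which sweeps along the ring. We also start with a sweep, and we use the place where it fails to choose a better order.

\begin{theorem}
Every multicast game on a ring has myopic sequential price of stability at most $\frac43$.
\end{theorem}

\begin{proof}
Let $o$ be a most expensive edge, and put $L=\sum_{k<o}a_k$ and $R=\sum_{k>o}a_k$. By scaling and symmetry, assume that $\OPT=L+R=1$ and $L\ge R$. A profile that omits edge $k$ costs $1+a_o-a_k$. If $a_o\le\frac13$, every profile costs at most $\frac43$, so let $a_o>\frac13$.

Break ties in favor of the right path. If a player has just gone right and the next player has a larger index, then she goes right as well: her right path has no larger a price, and her left path no smaller a price, than those of her predecessor.

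Suppose first that $R>\frac13$. Let player $o-1$ arrive first and player $o$ second. The first goes left, since $L<\frac23<a_o+R$. The second goes right, since $R\le\frac12<a_o+\frac L2$. Every later player can avoid edge $o$ at a price of at most $\frac L2<a_o$. So the result is optimal.

Now let $R\le\frac13$, and use the order $0,1,\dots,n-1$. Let $m$ be the first player who goes right, with $m=n$ if there is none. Then edge $m$ is omitted. Since $R<a_o$, we have $m\le o$, and we may assume that $m<o$. Put $a_k=0$ for $k<0$, and let $Z=\sum_{k\le m-3}a_k$. The choice of player $m$ means that
\begin{equation}\label{eq:sweep}
\sum_{k>m}a_k\le\sum_{k\le m}\frac{a_k}{m-k+1}.
\end{equation}
Using $a_{m-2}\le1-a_m-a_{m-1}-Z$, we obtain
\[
a_o\le a_m+\frac{a_{m-1}}2+\frac{a_{m-2}}3+\frac Z4\le\frac13+a_m+\eta,
\qquad\text{where }\eta=\frac{a_{m-1}}6-\frac{a_m}3-\frac Z{12}.
\]
So it suffices to omit an edge of cost at least $a_m+\eta$. If $\eta\le0$, the present order does this.

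Let $\eta>0$. Then $m\ge1$, and $X=\sum_{k<m}a_k$ satisfies $X>2a_m$. Use the order
\[
m,\ m-1,\ m+1,\dots,n-1,\ 0,1,\dots,m-2 .
\]
Player $m$ goes right by \eqref{eq:sweep}. For player $m-1$ the left path has price $X$. By \eqref{eq:sweep}, her right path has price at most $a_m+\frac12(a_m+\frac X2)<X$. So she goes right, and so do the players $m+1,\dots,n-1$.

If all remaining players go left, edge $m-1$ is omitted. Otherwise let $j\le m-2$ be the first of them who goes right, so that edge $j$ is omitted. Her right path contains the unused edge $m-1$, and her left path has price at most $a_j+\frac Z2$. In both cases the omitted edge costs at least $a_{m-1}-\frac Z2=2a_m+6\eta\ge a_m+\eta$.
\end{proof}

\section{Conclusions}

The price of stability of multicast games stays bounded when rings are replaced by arbitrary series-parallel graphs. On rings, the potential-optimum price of anarchy and the myopic sequential price of stability are now known exactly.

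We expect the true constant for series-parallel graphs to be far below the one proved here. It would be interesting to find it, and to decide whether a constant bound holds for planar graphs or for every fixed treewidth. Only Lemmas~\ref{lem:base} and~\ref{lem:unit} in the proof of Theorem~\ref{thm:main} depend on the topology.

\end{document}
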